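# Efficient Rare Event Estimation for Recursive Compound Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study compound sums whose terms are again compound sums, to unbounded depth. Such a sum $X$ is the total reward of a multi-type branching process built from finite tables, arbitrary counts and mixed Poisson counts. The M/G/1 busy period is the standard example. For non-negative rewards we give a deterministic algorithm that computes $u(b)=\mathbb P(X>b)$ to relative error $\varepsilon$. Its number of operations is polynomial in the size of the model, $1/\varepsilon$, $\log b$, $\log(1/u(b))$ and the logarithm of a non-degeneracy constant. Nothing is assumed about tails or criticality. The input laws are accessed through their distribution functions, quantiles and first two trimmed moments. For finite tables with rational probabilities and integer rewards, the bound holds for bit operations. The main tool is a compression theorem. Any law on $\mathbb R$ can be replaced by one with $O(\ell^4/\varepsilon^2)$ atoms, so that every event monotone in the first $2^\ell-1$ partial sums keeps its probability up to a factor $e^\varepsilon$ and an additive error $e^{-\ell}$.

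## 1 Introduction

Consider a compound sum $S_M=Z_1+\dots+Z_M$, with independent and identically distributed (i.i.d.) terms and an independent count $M$. In many models each term is itself a sum of this kind. For instance, the busy period of an M/G/1 queue with arrival rate $\lambda$ and service time $Z$ satisfies

$$B\overset{d}{=}Z+B_1+\dots+B_M, \tag{1}$$

where $M$ is Poisson with mean $\lambda Z$ given $Z$, and the $B_k$ are independent copies of $B$. Systems of such equations describe cluster sizes of Hawkes processes, generation sizes and total progenies of branching processes, and costs accumulated by Markov chains. We call their solutions *recursive compound sums*.

We want to compute

$$u(b)=\mathbb P(X>b)$$

for a recursive compound sum $X$, to relative error $\varepsilon$, at a cost polynomial in $1/\varepsilon$, $\log b$ and $\log(1/u(b))$. The logarithms are what make this hard. If rewards are bounded, a tree with $X>b$ has at least of order $b$ nodes, although with heavy-tailed counts, or at criticality, $u(b)$ may be only polynomially small. There is then no time to generate even one such tree.

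A great deal is known for sums with a single level. Asmussen and Binswanger (1997), Juneja and Shahabuddin (2002) and Asmussen and Kroese (2006) treat particular heavy-tailed families. Blanchet and Li (2008), our starting point, obtain a strongly efficient estimator for subexponential terms and a light-tailed count. They imitate the zero-variance change-of-measure using the approximation $u(b)\sim \mathbb EM\,\mathbb P(Z_1>b)$. Recursive sums have no approximation of comparable scope. Even for (1), the formula that holds for regularly varying service times (Zwart (2001)) fails for lighter subexponential tails (Asmussen, Klüppelberg and Sigman (1999)).

Efficient importance samplers exist for certain recursions without branching (Collamore, Diao and Vidyashankar (2014); Chen, Rhee and Zwart (2018)) and for maxima on trees (Basrak et al. (2022)). For sums on trees there are the resampling method of Chen and Olvera-Cravioto (2015) and the transform approximations of Luo, Kuipers and Beerenwinkel (2026). To our knowledge these carry no relative error guarantee in the tail.

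Among deterministic methods, recursions like that of Panjer (1981) take at least of order $b$ steps. The closest result to ours is that of Li and Shi (2014), which builds on Štefankovič, Vempala and Vigoda (2012); see also Halman et al. (2009). It approximates the distribution function of a sum of $n$ independent variables to relative error, in time polynomial in $n$. Each partial sum is rounded and the relative errors add up. In a recursive sum the number of roundings that contribute to the answer can be exponential in $\log b$, so that analysis does not give the cost we want. Etessami, Stewart and Yannakakis (2012) approximate extinction probabilities of branching processes in polynomial time. Haase and Kiefer (2015) show that exact threshold questions are hard already for Markov chains with costs.

We show that the desired cost is attainable for all the systems of Definition 1 with non-negative rewards (Theorem 2). The laws may be light-tailed, heavy-tailed or irregular, and the branching may be subcritical, critical or supercritical. We require access to the distribution function, quantiles and first two trimmed moments of each law. Apart from $u(b)$, the laws affect the cost only through the logarithm of a non-degeneracy constant. Real-valued rewards are also covered when the branching is given by finite tables and the tree has finite expected size. The polynomials have high degree, so this is a result about complexity. In the setting of Blanchet and Li we claim no practical advantage over their estimator.

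The proof rests on a rounding whose error does not grow with the number of times the rounded law is used (Theorem 1). We cut a law into quantile cells and replace each cell by a few atoms with the same mean and variance. The frequent cells are handled by strong approximation. The rare cells are handled by a change-of-measure with likelihood ratio close to one, which also pays for the error of the strong approximation. We then express the recursive sum through a short list of convolutions and mixtures, and round after each one.

Several ingredients are borrowed. Geometric quantile grids appear in the approximation schemes above, and local moment matching is an actuarial device (Gerber (1982)). Splitting a law into a body and rare tails goes back to Kolmogorov (1956). Our notion of closeness, and the moment bound for the likelihood ratio, are familiar in differential privacy (Dwork, Rothblum and Vadhan (2010)). The decomposition of trees by Strahler number follows Esparza, Kiefer and Luttenberger (2010).

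Section 2 defines the model and represents it through random walks. Section 3 proves the compression theorem. Section 4 contains the main result and shows that several of its features cannot be improved. Section 5 summarizes the algorithm and gives examples.

## 2 Random walk representation

**Definition 1** *A system has types $1,\dots,d$. Each node, independently of the others, earns a reward and has children. For each type $i$, one of the following mechanisms is specified.*

*(a) Table. The node picks one of finitely many rows with given probabilities. A row lists a reward and a number of children of each type.*

*(b) Compound. The node earns nothing and has $M_i$ children of a given type $j(i)$. The law $F_i$ of $M_i$ on $\{0,1,\dots\}$ is arbitrary.*

*(c) Mixed Poisson. The node draws $Z_i$ from an arbitrary law $F_i$ on $[0,\infty)$, earns $r_iZ_i$, and has a Poisson$(\lambda_iZ_i)$ number of children of a given type $j(i)$. Here $r_i,\lambda_i\ge0$. If $\lambda_i=0$, then $F_i$ may be any law on $\mathbb R$.*

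*The recursive compound sum $X$ is the total reward of the tree grown from one node of type 1. The size $s$ of the system is $d$ plus the total number of rows.*

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or one evaluation of

$$F_i(z),\qquad q_i(t),\qquad \int_t^{t'}q_i(v)\,dv,\qquad \int_t^{t'}q_i(v)^2\,dv\qquad(0<t<t'<1),$$

where $q_i(t)=\inf\{z:F_i(z)\ge t\}$. These trimmed moments are finite for every law. We work under either of two assumptions.

**Assumption 1** *Rewards are non-negative, $b\ge 0$, and a number $p\in(0,1/2]$ is given with the following property. From each type there is a chain of types $i_1,\dots,i_k$, starting at that type, such that a node of type $i_l$ has a child of type $i_{l+1}$ with probability at least $p$, and a node of type $i_k$ earns at least $p$ with probability at least $p$.*

The existence of $p$ is no restriction. Types whose trees earn nothing almost surely can be deleted, and then some $p$ works. The tree may be infinite, and $X=\infty$ is allowed.

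**Assumption 2** *Every type is a table or is of kind (c) with $\lambda_i=0$. Rewards and $b$ are real. A finite bound $\Lambda$ on the expected number of nodes is given.*

We measure errors as follows.

**Definition 2** *For $x,y\in[0,1]$, write $x\approx_{\varepsilon,\eta}y$ if $x\le e^\varepsilon y+\eta$ and $y\le e^\varepsilon x+\eta$, and the same two inequalities hold for $1-x$ and $1-y$.*

Three properties follow directly.

- **(P1)** A chain of relations with parameters $(\varepsilon_k,\eta_k)$, where $\sum\varepsilon_k\le1/4$, implies the relation with parameters $(\sum\varepsilon_k,\frac43\sum\eta_k)$ between its ends.
- **(P2)** The set of related pairs is convex and contains the diagonal. So the relation survives averaging, and the numbers related to a given $y$ form an interval.
- **(P3)** If $x\approx_{\varepsilon,\eta}y$, then $|x-y|\le(e^\varepsilon-1)\min(y,1-y)+\eta$.

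Give each type its own i.i.d. sequence of outcomes, and let the nodes of that type use them in breadth-first order. Let $R_i(n)$ be the total reward, and $C_{ij}(n)$ the total number of type $j$ children, in the first $n$ outcomes of type $i$. For types (b) and (c), let $W_i$ be a random walk with increment law $F_i$. We may take

$$C_{i,j(i)}(n)=W_i(n)\ \text{ in case (b)},\qquad R_i(n)=r_iW_i(n),\quad C_{i,j(i)}(n)=\Pi_i(\lambda_iW_i(n))\ \text{ in case (c)}, \tag{2}$$

where the $\Pi_i$ are independent unit-rate Poisson processes.

Starting from zero, iterate the map

$$n_j\mapsto I(j=1)+\sum_iC_{ij}(n_i).$$

Each iteration adds one generation of the tree. Hence the iterates increase to the vector $n^*$ of total populations, and $X=\sum_iR_i(n_i^*)$.

Now fix an integer $N\ge1$ and iterate instead

$$n_j\mapsto\Big(I(j=1)+\sum_iC_{ij}(n_i\wedge N)\Big)\wedge(N+1). \tag{3}$$

These iterates increase to a limit $\bar n$. We say there is *overflow* if some $\bar n_j$ equals $N+1$. Without overflow, set $X^-=X^+=\sum_iR_i(\bar n_i)$. With overflow, set $X^+=\infty$, and set $X^-=\sum_iR_i(\bar n_i\wedge N)$ under Assumption 1 and $X^-=-\infty$ under Assumption 2.

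**Lemma 1** *i) We have $X^-\le X\le X^+$. Without overflow, the three are equal and the tree has at most $dN$ nodes.*

*ii) $X^\pm$ depend only on the first $N$ outcomes of each type. They do not change if every child count in these outcomes is replaced by its minimum with $N+1$.*

*iii) With everything else fixed, $X^\pm$ are non-decreasing functions of $(W_i(1),\dots,W_i(N))$.*

**Proof.** By induction on the iterates, $\bar n\le n^*$. Without overflow neither truncation in (3) ever acts, so $\bar n=n^*$. This gives i). The replacement in ii) leaves the map (3) unchanged.

For iii), raising the path $W_i$ raises $R_i$ and $C_{ij}$ pointwise by (2), and therefore raises $\bar n$. Under Assumption 1 the functions $R_i$ are non-decreasing, so $X^\pm$ rise. Under Assumption 2, $\bar n$ does not depend on $W_i$, and the conclusion is immediate. ∎

Parts i) and ii) do not use the particular form of the mechanisms.

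**Lemma 2** *Let $\eta\in(0,1)$. Under Assumption 1, put $K=\lceil2/p\rceil$ and $N=K^dn_0$, where $n_0$ is the least integer with $n_0>b/p$ and $d^2e^{-n_0/4}\le\eta$. Under Assumption 2, put $N=\lceil\Lambda/\eta\rceil$. Then $\mathbb P(X^-\le b<X^+)\le\eta$.*

**Proof.** The event requires overflow. Under Assumption 2, Markov's inequality finishes the proof.

Under Assumption 1, fix a shortest chain from each type. Call an outcome of type $i$ a *success* if it has a child of the next type in that chain or, when the chain has length one, if it earns at least $p$. For $1\le l\le d$, the number of successes among the first $K^ln_0$ outcomes has mean at least $2K^{l-1}n_0$. By Chernoff's bound it is at least $K^{l-1}n_0$, except with probability $e^{-n_0/4}$.

Suppose these $d^2$ bounds all hold and type $i$ overflows. Then $\bar n_i\wedge N=K^dn_0$. Since $\bar n$ is a fixed point of (3), the next type $j$ has $\bar n_j\wedge N\ge K^{d-1}n_0$, and its shortest chain is shorter. After at most $d-1$ such steps we reach a type with a chain of length one, of which at least $Kn_0$ outcomes are counted. Hence $X^-\ge pn_0>b$. ∎

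## 3 Compression and a change-of-measure bound

We need one external result, due to Sakhanenko (1984); see also Zaitsev (2013). There is an absolute constant $c>0$ with the following property. If $\xi_1,\dots,\xi_n$ are independent and centered, and $\alpha\,\mathbb E[|\xi_k|^3e^{\alpha|\xi_k|}]\le\mathbb E\xi_k^2$ for all $k$ and some $\alpha>0$, then they can be coupled with independent centered normal variables $\zeta_k$ of the same variances so that

$$\mathbb E\exp\Big(c\alpha\max_{k\le n}\Big|\sum_{i\le k}(\xi_i-\zeta_i)\Big|\Big)\le1+\alpha\Big(\sum_k\mathbb E\xi_k^2\Big)^{1/2}.$$

If $|\xi_k|\le w$, we may take $\alpha=1/(2w)$. Let $(Z_k)$ and $(Z_k')$ be two sequences of $n$ independent variables, all with values in an interval of length $w$, whose means and variances agree term by term. Couple both to the same normal sequence. With $c_0=\min(1,c/2)$, this gives a coupling in which

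$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{i\le k}(Z_i-Z_i')\Big|>wy\Big)\le2(1+n)e^{-c_0y/2}\qquad(y>0). \tag{4}$$

We now define the rounding. Fix an integer $\ell\ge2$ and $\varepsilon\in(0,1]$, and put

$$D=\lceil12\ell/c_0\rceil,\qquad \kappa=4\ell/\varepsilon,\qquad \delta=1/\lceil180(1+\kappa)^2D\rceil,\qquad\theta=1-\delta.$$

Let $\pi(j)=\frac{1-\theta}{1+\theta}\theta^{|j|}$ for $j\in\mathbb Z$. Then

$$\pi\{j\le-h\}=\frac{\theta^h}{1+\theta}\quad(h\ge1),\qquad \pi\{|j|\ge h\}\le2\theta^h\quad(h\ge0). \tag{5}$$

Let $F$ be a law with quantile function $q$. Set $t_j=\sum_{i<j}\pi(i)$ and $a_j=q(t_j)$. The *cell* $F^{(j)}$ is the law of $q(U)$ for $U$ uniform on $(t_j,t_{j+1}]$. It lives on $[a_j,a_{j+1}]$, and $F=\sum_j\pi(j)F^{(j)}$.

Let $\mu_j$ be the mean of $F^{(j)}$. Among laws on $[a_j,a_{j+1}]$ with this mean, the variance is least for the point mass at $\mu_j$ and greatest for the law on the two endpoints. So some mixture $G^{(j)}$ of these two laws has the same mean and variance as $F^{(j)}$.

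If $F$ lives on the integers, there is an *integer version*. It replaces the point mass by the law on $\{\lfloor\mu_j\rfloor,\lceil\mu_j\rceil\}$ with mean $\mu_j$, which has the least variance among integer laws with that mean.

With $H=4\ell/\delta$, the *$(\ell,\varepsilon)$-compression* of $F$ is

$$\widetilde F=\sum_{|j|<H}\pi(j)G^{(j)}+\pi\{|j|\ge H\}\,\delta_{a_0}, \tag{6}$$

where $\delta_a$ denotes the point mass at $a$. It has $O(\ell^4/\varepsilon^2)$ atoms, all in the convex hull of the support of $F$. It takes $O(1)$ operations per cell to compute, plus one integer part per cell in the integer version.

A Borel set $A\subset\mathbb R^n$ is *increasing* if $x\in A$ and $x'\ge x$ coordinatewise imply $x'\in A$.

**Theorem 1** *Let $F$ be any law on $\mathbb R$ and let $\widetilde F$ be its $(\ell,\varepsilon)$-compression. Let $S$ and $\widetilde S$ be random walks with these increment laws. For every $n<2^\ell$ and every increasing $A\subset\mathbb R^n$,*

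$$\mathbb P\big((S_1,\dots,S_n)\in A\big)\ \approx_{\varepsilon,\,e^{-\ell}}\ \mathbb P\big((\widetilde S_1,\dots,\widetilde S_n)\in A\big).$$

**Proof.** We may take $n=2^\ell-1$. Put $G=\sum_{j\in\mathbb Z}\pi(j)G^{(j)}$, and write $\mathbb P_F$ and $\mathbb P_G$ for the laws of the corresponding walks. The main task is to prove

$$\mathbb P_F(A)\le e^\varepsilon\,\mathbb P_G(A)+(2\ell+1)e^{-3\ell}. \tag{7}$$

We construct a walk $S'$ that stays above $S$ with high probability, and whose law $\mathbb Q$ has likelihood ratio close to one with respect to $\mathbb P_G$.

*Step 1: blocks.* For $0\le m<\ell$, block $m$ consists of the $2^m$ times $2^m,\dots,2^{m+1}-1$. Put $T=10D/\delta$. For $m\ge 0$, let $h_m$ be the least integer $h\ge0$ with $2^m\theta^h\le T$. The sequence $h_m$ is non-decreasing, and $h_0=0$.

In block $m$, call a cell index $j$ *frequent* if $|j|<h_m$, and *rare* otherwise. The frequent cells lie in an interval of length

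$$w_m=a_{h_m}-a_{1-h_m}.$$

If $h_m=0$ there are none, and we set $w_m=0$.

Let $\sigma_m$ send each rare index to the next larger rare index. Thus $\sigma_m(j)=j+1$, except that $\sigma_m(-h_m)=h_m$ when $h_m\ge1$. This is a bijection of the rare indices, and it changes $|j|$ by at most one.

*Step 2: the coupling.* Let $J_1,\dots,J_n$ be i.i.d. with law $\pi$. For a time $k$ in block $m$, obtain $J_k'$ from $J_k$ by two moves, independently over $k$.

1. If $h_{m+1}\ge1$ and $J_k\le-h_{m+1}$, change the sign of the index with probability $\delta$. Call this a *reflection*.
2. If the index is rare, apply $\sigma_m$.

Since $h_{m+1}\ge h_m$, only rare indices are reflected, and they remain rare. So $J_k'=J_k$ when $J_k$ is frequent, and $J_k'\ge J_k+1$ when it is rare.

Given all the indices, draw $Z_k$ from $F^{(J_k)}$ and $Z_k'$ from $G^{(J_k')}$ as follows. At rare times draw them independently. At the frequent times of each block use the coupling (4), independently between blocks. This is possible because the means and variances of the cells agree.

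The $Z_k$ are then i.i.d. with law $F$. Given the indices, the $Z_k'$ are independent with laws $G^{(J_k')}$. Let $S$ and $S'$ be the two walks.

*Step 3: domination.* At a rare time, $Z_k'\ge a_{J_k+1}\ge Z_k$. At a reflection in block $m$ we have more:

$$Z_k'-Z_k\ge a_{h_{m+1}}-a_{1-h_{m+1}}=w_{m+1}.$$

Suppose $h_{m+1}\ge1$. By minimality, $2^{m+1}\theta^{h_{m+1}}>\theta T$. By (5), the number of reflections in block $m$ is binomial with mean

$$\frac{2^m\delta\,\theta^{h_{m+1}}}{1+\theta}\ge\frac{\delta T\theta}{2(1+\theta)}\ge\frac{\delta T}5=2D.$$

So there are at least $D$ reflections, except with probability $e^{-D/4}\le e^{-3\ell}$.

By (4), all partial sums of $Z_k'-Z_k$ over the frequent times of block $m$ are at least $-Dw_m$, except with probability $2(1+2^\ell)e^{-6\ell}\le e^{-3\ell}$.

Outside these exceptional events, the reflections in each block gain at least as much as the frequent times of the next block can lose. Block 0 has no frequent times. Therefore $S_k'\ge S_k$ for all $k\le n$. As $A$ is increasing,

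$$\mathbb P_F(A)\le\mathbb Q(A)+2\ell e^{-3\ell}. \tag{8}$$

*Step 4: the likelihood ratio.* The $J_k'$ are independent. Write their law in block $m$ as $\rho_m(j)\pi(j)$. On frequent indices $\rho_m=1$. On rare indices, the first move multiplies probabilities by a factor in $[1-\delta,1+\delta]$, and $\pi(\sigma_m^{-1}j)/\pi(j)\in[\theta,1/\theta]$. Hence $|\rho_m-1|\le3\delta$.

Regard $\mathbb Q$ and $\mathbb P_G$ as laws of the indices and increments together. The conditional laws of the increments agree, so

$$L=\frac{d\mathbb Q}{d\mathbb P_G}=\prod_{m<\ell}\ \prod_{k\text{ in block }m}\rho_m(J_k').$$

For $|x|\le3\delta$ we have $(1+\kappa)|x|\le1$, and so

$$(1+x)^{1+\kappa}\le e^{(1+\kappa)x}\le1+(1+\kappa)x+(1+\kappa)^2x^2.$$

Put $x=\rho_m(j)-1$ and average under $\pi$. The linear term vanishes, and (5) gives

$$\sum_j\pi(j)\rho_m(j)^{1+\kappa}\le1+18(1+\kappa)^2\delta^2\theta^{h_m}.$$

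Since $2^m\theta^{h_m}\le T$,

$$\mathbb E^{\mathbb Q}L^\kappa\le\exp\big(18(1+\kappa)^2\delta^2T\ell\big)=\exp\big(180(1+\kappa)^2D\delta\,\ell\big)\le e^\ell.$$

Markov's inequality gives $\mathbb Q(L>e^\varepsilon)\le e^{\ell-\kappa\varepsilon}=e^{-3\ell}$. Thus $\mathbb Q(A)\le e^\varepsilon\mathbb P_G(A)+e^{-3\ell}$, which with (8) proves (7).

*Step 5: symmetry and truncation.* We used only that $F^{(j)}$ and $G^{(j)}$ live on the same ordered intervals and share two moments. So (7) also holds with $F$ and $G$ exchanged. Since $\pi$ is symmetric, the argument applies to the negated walks as well, which gives both inequalities for the complement of $A$.

Finally, $G$ and $\widetilde F$ differ by at most $2\theta^H\le2e^{-4\ell}$ in total variation, so their walks differ by at most $2e^{-3\ell}$. The total additive error is at most $(2\ell+7)e^{-3\ell}\le e^{-\ell}$. ∎

**Example 1 (A long sum)** To approximate $\mathbb P(S_{2^r}>b)$, take $\ell>r$ and use accuracy $\varepsilon/(r+1)$ in each compression, where $\varepsilon\le1/4$. Let $\nu_0$ be the compression of $F$, and let $\nu_k$ be that of $\nu_{k-1}*\nu_{k-1}$. Theorem 1, applied to the $2^{r-k}$-fold convolution powers, shows that step $k$ costs a factor $e^{\varepsilon/(r+1)}$ and an additive $e^{-\ell}$. So $\nu_r(b,\infty)$ has the required accuracy, at a cost polynomial in $\ell$ and $1/\varepsilon$. The error of $\nu_0$ is charged once, although this law is used $2^r$ times.

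## 4 Efficiency for recursive compound sums

A *circuit* is a list of finite measures $\omega_1,\dots,\omega_\Gamma$ on $\mathbb R$, called gates. Each gate is a positive multiple of a point mass, or the sum or convolution of two earlier gates, which may coincide. Example 1 extends to every circuit.

**Lemma 3** *Suppose $\omega_\Gamma$ has mass at most one, and let $\varepsilon,\eta\in(0,1/4]$. One can compute $\widehat u\approx_{\varepsilon,3\eta}1-\omega_\Gamma(-\infty,b]$ in a number of operations polynomial in $\Gamma$, $1/\varepsilon$ and $\log(1/\eta)$. If the point masses have rational weights and integer locations, and $b$ is an integer, the number of bit operations is polynomial in these quantities and the input length.*

**Proof.** The total masses $|\omega_g|$ are found by additions and multiplications. Divide each gate by its mass. Sums then become mixtures with known weights, and convolutions remain convolutions.

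Choose $\ell>\Gamma$ with $e^{-\ell}\le\eta/\Gamma$. For $g=1,\dots,\Gamma$, apply the operation of gate $g$ to the laws already computed, and call the result $\nu_g'$. Let $\nu_g$ be the $(\ell,\varepsilon/\Gamma)$-compression of $\nu_g'$. Each $\nu'_g$ has polynomially many atoms, so its quantiles and trimmed moments are found by sorting and summing. Return

$$\widehat u=1-|\omega_\Gamma|\,\nu_\Gamma(-\infty,b].$$

To bound the error, let $\mu_g$ be the output law when gates $1,\dots,g$ are replaced by $\nu_1,\dots,\nu_g$ and the later gates are evaluated exactly. Then $\mu_0=\omega_\Gamma/|\omega_\Gamma|$ and $\mu_\Gamma=\nu_\Gamma$.

Sample $\mu_g$ from the top down. A mixture tosses a coin and calls one earlier gate. A convolution makes two independent calls and adds the results. A call to a gate $g'\le g$ returns a fresh draw from $\nu_{g'}$.

The result has the form $Y+S_K$. Here $K\le2^\Gamma$ is the number of calls to gate $g$, $Y$ is the contribution of the other gates, and $S$ is a walk with increment law $\nu_g$, independent of $(Y,K)$. The law $\mu_{g-1}$ has the same description, with the same $(Y,K)$ and with $\nu_g'$ in place of $\nu_g$. Conditioning on $(Y,K)$, Theorem 1 and (P2) give

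$$\mu_{g-1}(b,\infty)\approx_{\varepsilon/\Gamma,\ \eta/\Gamma}\mu_g(b,\infty).$$

By (P2), the map $x\mapsto1-|\omega_\Gamma|+|\omega_\Gamma|x$ preserves these relations. Now (P1) proves the first claim.

For the second claim, use the integer version of the compression. Atoms are then integers, at most $2^\Gamma$ times the largest input location in absolute value.

Compute the masses in floating point, with each operation accurate to a factor $\exp(\pm2^{-\beta})$. Only positive numbers are added and multiplied, so the logarithm of each mass is accurate to $2^{\Gamma-\beta}$. The exponents have polynomially many bits.

Round the mixture weights, the final mass and the weights of each $\nu_g$ to multiples of $2^{-\beta}$ in $[0,1]$, keeping each law normalized. If each $\nu_g$ has at most $a$ atoms, these changes move the law at one gate by $O((a+2^\Gamma)2^{-\beta})$ in total variation. In the comparison above this is multiplied by at most $2^\Gamma$. So a polynomially large $\beta$ makes the sum of all the extra additive errors at most $\eta$, and (P1) gives the bound $\frac43\cdot2\eta\le3\eta$. The levels $t_j$ are rationals of polynomial length, so each compression takes polynomially many bit operations. ∎

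It remains to remove the cycles from a system. Call a system *binary* if each type is one of the following:

- a *constant*, with a fixed reward and no children;
- a *choice*, with no reward and one child, whose type is chosen between two types by a coin;
- a *pair*, with no reward and two ordered children of fixed types.

**Lemma 4** *For a binary system with $d$ types and an integer $r\ge1$, there is a set $\mathcal T$ of finite trees, containing all trees with fewer than $2^r$ nodes, with the following property. The measure $\mathbb P(\text{tree}\in\mathcal T,\ X\in\cdot)$ is zero or is the last gate of a circuit with $O(d^3r^2)$ gates. The circuit can be built in polynomial time.*

**Proof.** The *Strahler number* of a leaf is 0. A node with one child inherits the child's number. A node with two children takes the larger of their numbers if they differ, and their common number plus one otherwise. A tree whose root has number $k$ has at least $2^k$ leaves.

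In such a tree, the nodes with number $k$ form a path from the root, called the *spine*. It ends in a leaf if $k=0$. Otherwise it ends in a pair whose children both have number $k-1$.

Let $\mathcal T_k$ be the set of finite trees with number $k$ in which the spine of every subtree has at most $2^r$ nodes. Then $\mathcal T=\bigcup_{k<r}\mathcal T_k$ contains all trees with fewer than $2^r$ nodes.

Let $x_k(i)$ be the measure $\mathbb P(\text{tree}\in\mathcal T_k,\ X\in\cdot)$ for a root of type $i$, and put $y_k=\sum_{l<k}x_l$. We define a matrix $A_k$ and a vector $v_k$ of measures, describing one step of the spine and its last node. Entries not listed are zero.

- If $i$ is a constant with reward $z$, then $v_0(i)=\delta_z$.
- If $i$ is a choice, then $A_k(i,j)$ is $\delta_0$ times the probability that the child has type $j$.
- If $i$ is a pair $(j_1,j_2)$, then

$$A_k(i,j)=I(j=j_1)\,y_k(j_2)+I(j=j_2)\,y_k(j_1),\qquad v_k(i)=x_{k-1}(j_1)*x_{k-1}(j_2)\quad(k\ge1).$$

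A tree in $\mathcal T_k$ decomposes uniquely into its spine and the subtrees attached to it, and those subtrees lie in $\bigcup_{l<k}\mathcal T_l$. With convolution as the product of entries, this gives

$$x_k=\sum_{l=0}^{2^r-1}A_k^l\,v_k=\prod_{l=0}^{r-1}\big(\mathrm{Id}+A_k^{2^l}\big)\,v_k. \tag{9}$$

By repeated squaring, (9) takes $O(d^3r)$ gates for each $k$. Zero entries are recognized during the construction and omitted. The required measure is $y_r(1)$. ∎

We can now prove the main result.

**Theorem 2** *Let $\varepsilon,\eta\in(0,1/2]$. Under Assumption 1 or 2, a deterministic algorithm returns $\widehat u$ with*

$$|\widehat u-u(b)|\le\varepsilon\min\{u(b),1-u(b)\}+\eta. \tag{10}$$

*Its cost is bounded as follows, by polynomials that do not depend on the system.*

*i) Under Assumption 1, the number of operations is polynomial in $s$, $1/\varepsilon$, $\log(1/\eta)$, $\log(2+b)$ and $\log(1/p)$.*

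*ii) Under Assumption 2, it is polynomial in $s$, $1/\varepsilon$, $\log(1/\eta)$ and $\log\Lambda$.*

*iii) Suppose all types are tables with rational probabilities and integer rewards, $b$ is an integer, and all data are written in binary. Suppose also that the rewards are non-negative or the tree has finite expected size. Then the number of bit operations is polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$.*

*If $u(b)>0$, one can instead obtain $|\widehat u-u(b)|\le\varepsilon u(b)$, with $\log(1/u(b))$ replacing $\log(1/\eta)$ in these bounds. No lower bound on $u(b)$ is needed in advance.*

**Proof.** Put $\varepsilon_0=\varepsilon/4$ and $\eta_0=\eta/10$. Take $N$ from Lemma 2 with error $\eta_0$. Then $\log N$ is polynomially bounded, and each of $\mathbb P(X^\pm>b)$ is within $\eta_0$ of $u(b)$. We modify the system while keeping track of these two probabilities.

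*Step 1: compress the input laws.* Replace each $M_i$, and each child count in a table, by its minimum with $N+1$. By Lemma 1 ii), this does not affect $X^\pm$. The quantiles and trimmed moments of $M_i\wedge(N+1)$ follow from those of $M_i$ and the value $F_i(N)$.

Choose $\ell\ge2$ with $2^\ell>N$ and $e^{-\ell}\le\eta_0/d$. Replace the laws $F_i$, one at a time, by their $(\ell,\varepsilon_0/d)$-compressions. For counts use the integer version, finding integer parts by bisection in $O(\log N)$ operations.

Conditionally on everything except $W_i$, the events $\{X^\pm>b\}$ are increasing in $(W_i(1),\dots,W_i(N))$, by Lemma 1 iii). (When the increments must be non-negative, or integers, extend the events to all real paths by first taking running maxima of positive parts, and integer parts if needed.) By Theorem 1 and (P2), each replacement relates the old and new values of $\mathbb P(X^\pm>b)$ with parameters $(\varepsilon_0/d,\eta_0/d)$.

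*Step 2: remove the Poisson counts.* A type (c) node now picks one of finitely many values $z$ and has a Poisson number of children with mean $\lambda_iz$. Put $y=8dN/\eta_0$, and let $k$ be the least integer with $2^k\ge y^3$. Replace this Poisson count by a binomial count with $2^k$ trials and success probability $2^{-k}\min(\lambda_iz,y)$.

Lowering the mean to $y$ changes the law of the count capped at $N+1$ by at most

$$\mathbb P(\mathrm{Poisson}(y)\le N)\le4/y$$

in total variation, by Chebyshev's inequality. The binomial approximation costs at most $y^22^{-k}\le1/y$. Only $dN$ outcomes matter, so $\mathbb P(X^\pm>b)$ move by at most $5dN/y\le\eta_0$.

Write $\mathbb P'$ for the law of the modified system. By (P1),

$$\mathbb P'(X^-> b)\approx_{\varepsilon_0,4\eta_0}u(b)\qquad\text{and}\qquad\mathbb P'(X^+> b)\approx_{\varepsilon_0,4\eta_0}u(b). \tag{11}$$

*Step 3: pass to a binary system.* We introduce auxiliary types as follows.

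- A choice among many rows becomes a sequence of coins.
- A group of $2^l$ children of one type becomes a pair of groups of $2^{l-1}$.
- A fixed count is assembled from such groups by its binary expansion.
- A binomial count is a group of $2^k$ choices between a child and the constant 0.
- The reward of a row is attached as a constant.

The resulting binary system has the same total reward, and its number of types $d'$ is polynomially bounded. The auxiliary types form no cycle among themselves, so each old node becomes at most $2^{d'+1}$ new ones.

*Step 4: evaluate a circuit.* Apply Lemma 4 with the least $r$ such that $2^r>dN2^{d'+1}$. Let $X^\circ$ be the total reward if the binary tree lies in $\mathcal T$, and $\infty$ otherwise.

Without overflow the tree lies in $\mathcal T$, so $X^\circ=X^\pm$. With overflow we have $X^+=\infty$. We also have $X^\circ\ge X^-$, by non-negativity of rewards under Assumption 1, and trivially under Assumption 2. Thus $X^-\le X^\circ\le X^+$ always. By (11) and (P2),

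$$\mathbb P'(X^\circ>b)\approx_{\varepsilon_0,4\eta_0}u(b).$$

The left side equals $1-\omega(-\infty,b]$, where $\omega$ is the measure in Lemma 4. If $\omega=0$, return 1. Otherwise Lemma 3 gives $\widehat u\approx_{\varepsilon_0,3\eta_0}\mathbb P'(X^\circ>b)$. By (P1), $\widehat u\approx_{\varepsilon/2,\eta}u(b)$, and (P3) gives (10). Every step has polynomial cost, which proves i) and ii).

For iii), the compressions in Step 1 and all of Step 2 are absent, and we use the second claim of Lemma 3. If rewards are non-negative, a graph search finds the types that earn nothing. If type 1 is among them, then $X=0$. Otherwise delete them, and take for $p$ the smaller of $1/2$ and the least positive probability in the tables.

If the expected size is finite, restrict to the types reachable from the root. Their mean matrix has spectral radius less than one. So the expected size is obtained from a non-singular rational linear system and has polynomial length.

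For the last assertion, run the algorithm with $\eta=2^{-1},2^{-2},2^{-4},\dots$ until $\eta\le\varepsilon\widehat u/2$. By (10), this happens as soon as $\eta\le\varepsilon u(b)/5$, if not before. When it happens, (10) implies $\eta\le\varepsilon u(b)$, so the relative error is at most $2\varepsilon$. Halving $\varepsilon$ at the outset completes the proof. ∎

The next result shows that the trimmed moments and the dependence on $\log(1/u(b))$ cannot be dropped. It also shows that the theorem is special to sums: one monotone non-linear operation makes the problem intractable.

**Proposition 1** *i) Consider a deterministic algorithm that sees a law $F$ on $[0,1]$ only through $k$ values of $F$ and $q$. If it always computes $\mathbb P(S_n>n/2)$ with error less than $1/4$, then $64(k+1)^4>n$.*

*ii) For the systems of Theorem 2 iii) with non-negative rewards and $u(b)>0$, computing $\log_2u(b)$ to within 1 is NP-hard.*

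*iii) Suppose these systems may also contain a type that returns $(X_j-c)^+$, where $X_j$ is the total reward of a type $j$ tree and $c$ is an integer. Then computing $u(b)$ with absolute error less than $1/4$ is #P-hard.*

**Proof.** i) Answer all queries as for the uniform law. Some open subinterval of $(0,1)$ of length $g\ge1/(k+1)$ contains no query point. Move the mass of its middle half to the left end, or to the right end, of that half. The answers are unchanged, but the mean becomes $1/2\mp g^2/8$. If $n\ge64(k+1)^4$, Chebyshev's inequality makes the two probabilities at most $1/4$ and at least $3/4$.

ii) Take a knapsack instance with $n$ items, integer weights $w_i$, integer profits $v_i$ and capacity $c$. Put $k_i=(n+3)v_i$. Let $X$ be a sum of $n$ independent terms. The $i$th term is, with equal probabilities, the constant $(c+1)k_i$ or $w_i+(c+1)\,\mathrm{Binomial}(k_i,1/2)$. This is a system of polynomial length.

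The probability that $X$ is within $c$ of its largest possible value is

$$2^{-n-\sum_ik_i}\sum_{I:\ \sum_{i\in I}w_i\le c}2^{(n+3)\sum_{i\in I}v_i}.$$

If $V$ is the optimal profit, the binary logarithm of the last sum lies in $[(n+3)V,(n+3)V+n]$. Knowing it to within 1 determines $V$.

iii) Let $Y=\sum_{i\le n}w_i\xi_i$, with independent fair bits $\xi_i$, and put $w=\sum_iw_i$. The mean of $(Y-c)^+$ is a multiple of $2^{-n}$. Let $X$ be the sum of $2^k$ copies of $(Y-c)^+$, where $2^k\ge w^22^{2n+4}$.

Take $b$ to be an odd multiple of $2^{k-n-1}$. By Chebyshev's inequality, $u(b)\ge3/4$ if $b<\mathbb EX$, and $u(b)\le1/4$ if $b>\mathbb EX$. Bisection therefore finds $\mathbb E(Y-c)^+$ exactly. Since

$$\mathbb E(Y-c)^+-\mathbb E(Y-c-1)^+=\mathbb P(Y>c),$$

this counts knapsack solutions, which is #P-hard. ∎

## 5 Algorithm and Examples

The procedure in the proof of Theorem 2 is collected below.

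**Algorithm 1**

- **STEP 0:** Set $\varepsilon_0=\varepsilon/4$ and $\eta_0=\eta/10$, and choose $N$ by Lemma 2.
- **STEP 1:** Cap the table counts and the $M_i$ at $N+1$. Replace each input law by its compression (6), and each Poisson count by a binomial count.
- **STEP 2:** Rewrite the system in binary form and build the circuit (9).
- **STEP 3:** Compute the mass of every gate. Evaluate the normalized gates in order, compressing after each one.
- **STEP 4:** Output $\widehat u=1-|\omega_\Gamma|\,\nu_\Gamma(-\infty,b]$.

We have not optimized the exponents or run numerical experiments. The examples below are direct consequences of Theorem 2.

**Example 2 (The M/G/1 busy period)** Equation (1) is a system with one type, of kind (c), with $r_1=1$. Assumption 1 holds for any $p\le 1/2$ with $\mathbb P(Z\ge p)\ge p$, and $u(b)\ge\mathbb P(Z>b)$. So, for every service law with unbounded support, the cost is polynomial in $1/\varepsilon$, $\log(2+b)$ and $\log(1/\mathbb P(Z>b))$, *uniformly in the arrival rate*.

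For Pareto and lognormal service times the trimmed moments are explicit, and the cost is polynomial in $1/\varepsilon$ and $\log(2+b)$. This one bound covers light traffic, the transition between the heavy-traffic and heavy-tail regimes, and traffic intensity one.

**Example 3 (Plain and nested sums)** With non-negative terms, $S_M$ is a system with two types. The laws of $M$ and $Z$ are arbitrary, and both may have infinite mean. With real terms and a light-tailed count, as in Blanchet and Li (2008), we truncate $M$ at $O(\log(1/\eta))$ and write it as a table. Theorem 2 ii) then applies.

The size of generation $n$ of a Galton–Watson process is a system with $n+1$ types. For any fixed offspring law, (10) estimates its upper and lower tails at a cost polynomial in $n$, $1/\varepsilon$, $\log(2+b)$ and $\log(1/\eta)$.

**Example 4 (Finite systems and the zero-variance change-of-measure)** Theorem 2 iii) covers absorbing Markov chains, stochastic context-free grammars and finitely described multi-type branching processes with non-negative integer costs. Costs, offspring numbers and the threshold may all be written in binary. For these models one can also sample, approximately, from the zero-variance change-of-measure.

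**Corollary 1** *Consider a system as in Theorem 2 iii), with non-negative rewards and $u(b)>0$. The outcomes of the first $k$ nodes in breadth-first order can be sampled within total variation distance $\varepsilon$ of their conditional law given $X>b$. The expected time is polynomial in the input length, $k$, $1/\varepsilon$ and $\log(1/u(b))$.*

**Proof.** For a history $x$ of revealed outcomes, let $h(x)=\mathbb P(X>b\mid x)$. Given $X>b$, the next outcome is $a$ with probability $p_ah(xa)/h(x)$, where $p_a$ is its table probability. This is Doob's $h$-transform.

Each $h(xa)$ is a tail probability for the system with a new root whose children are the pending nodes. Theorem 2 gives a non-negative $\widehat h$ with $|\widehat h-h|\le\varepsilon'h+\eta$. Sampling in proportion to $p_a\widehat h(xa)$, or arbitrarily if all these vanish, changes one transition by at most $\varepsilon'+\eta/h(x)$ in total variation.

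At each step, the conditional law of the history has density $h(x)/u(b)$ with respect to its original law. So $1/h(x)$ has conditional mean at most $1/u(b)$. Coupling the two samplers step by step gives total error at most $k(\varepsilon'+\eta/u(b))$. First estimate $u(b)$ within a factor of two, and then take $\varepsilon'=\varepsilon/(2k)$ and $\eta$ a sufficiently small constant multiple of $\varepsilon u(b)/k$. ∎
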